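# On the tails compatible with geometric ergodicity of dynamic Hamiltonian Monte Carlo and No U-Turn Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The No U-Turn Sampler (NUTS) is known to be geometrically ergodic for regular potentials whose growth lies between linear and quadratic. Faster growth is commonly believed to rule this out. We show that every continuous superquadratic potential on $\mathbb R^d$, however fast it grows, is a uniform limit of smooth potentials for which NUTS is *uniformly* ergodic at *every* step size. Here NUTS has maximum tree depth at least four and no energy check, and the approximating potentials are highly oscillatory. The same construction gives geometric ergodicity under a polynomial decay condition that includes all Student distributions. We also prove necessary conditions, for bounded positive $C^2$ densities $\pi\propto e^{-U}$ and all dynamic Hamiltonian Monte Carlo kernels with bounded orbit length. Geometric ergodicity at step size $h$ requires $\int\pi^s<\infty$ for some $s<1$, and $\liminf_{|q|\to\infty}|\nabla U(q)|/|q|\le 4/h^2$.

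## 1 Introduction

Hamiltonian Monte Carlo (HMC) [5] samples a density $\pi\propto e^{-U}$ by following leapfrog trajectories with step size $h$. NUTS [10, 3] chooses their length dynamically, up to a maximum tree depth $K_{\rm m}$. Durmus, Gruffaz, Kailas, Saksman and Vihola [6] placed both in a class of *dynamic HMC* algorithms. They proved that NUTS is geometrically ergodic for regular potentials growing like $|q|^m$ with $m\in(1,2]$, under a bound on $h2^{K_{\rm m}}$ when $m=2$.

They also describe the upper end of this range as a fundamental limitation. According to [6, footnote 1 and Section 2.3], leapfrog instability prevents geometric ergodicity of HMC and its dynamic variants when $U$ grows faster than quadratically in all directions. This is an informal remark, and it reflects a common view [11]. It is supported by negative results for potentials such as $|q|^m$ with $m>2$, and there are similar results for $m<1$ [14, 11, 8].

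This paper asks which tails are actually compatible with geometric ergodicity. Our contributions are as follows.

First, we disprove the limitation as stated. Any continuous superquadratic potential, for instance $|q|^4$ or $\exp(e^{|q|})$, can be changed by at most $\varepsilon$ into a smooth potential for which NUTS is uniformly ergodic (Theorem 1(a)). A single potential works for all $h>0$ and all $K_{\rm m}\ge4$, so the effect is not a resonance at a special step size. Throughout, NUTS means the algorithm of [6], which has no energy check.

Second, the same construction gives a spectral gap under a polynomial decay condition (Theorem 1(b)). It covers growth $|q|^m$ for every $m>0$, as well as every Student distribution.

Third, we prove necessary conditions for all dynamic HMC kernels on bounded densities (Theorem 3). For radial tails with a limiting decay exponent they match the construction: a bounded change of the potential can produce geometric ergodicity if and only if the target has a finite moment of some positive order (Corollary 4). They also show that the remark in [6] is correct for convex potentials, for a single leapfrog step, and in the presence of an energy check.

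Our potentials oscillate strongly and do not have Lipschitz gradients. They contradict no theorem of [6], and we do not propose them as a way to sample. They show that a proof of failure needs information beyond the decay of $\pi$, unless the tails are extremely heavy. The results are qualitative, with constants depending on $U$, $d$ and the kernel.

**Outline.** Section 2 presents the kernels and earlier work. Section 3 states the positive results, and Section 4 the necessary conditions. The longer proofs are in Appendices A–C.

### 1.1 Notation

We write $[k:l]=\{k,\dots,l\}$ and $[l]=[1:l]$. The open Euclidean ball is $\mathrm B(x,r)$, the canonical basis is $e_1,\dots,e_d$, and $\mathrm{Leb}$ is Lebesgue measure. Boxes and cubes are closed and axis-parallel, with nonempty interior. The standard Gaussian density is $\rho_0$, and $\|\cdot\|_2$ is the norm of $L^2(\pi)$. For a sequence $(a_j)$ we put $\Delta a_j=a_{j+1}-2a_j+a_{j-1}$. A *potential* is a continuous function $U$ with $\int e^{-U}<\infty$. The unindexed letters $c,C$ denote positive constants that may change between lines.

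## 2 Dynamic HMC algorithms

### 2.1 General framework

Let $U$ be a $C^2$ potential, $H(q,p)=U(q)+|p|^2/2$, and $\tau=h^2$. Write $(q_j,p_j)=\Phi_h^j(q_0,p_0)$ for the leapfrog iterates and $H_j=H(q_j,p_j)$. The iterates are determined by

$$
q_{\pm1}=q_0\pm hp_0-\tfrac\tau2\nabla U(q_0),\qquad \Delta q_j=-\tau\nabla U(q_j),\qquad hp_j=\tfrac12(q_{j+1}-q_{j-1}).\tag{1}
$$

A dynamic HMC scheme [6, Definition 1] draws a Gaussian momentum, then a set of indices from a bounded range, and then one index. Its kernel has the form

$$
\mathrm K(q_0,\mathsf A)=\sum_{|j|\le J}\int\rho_0(p_0)\,\omega_j(q_0,p_0)\,\mathbf 1_{\mathsf A}(q_j)\,\mathrm dp_0,\qquad \omega_j\ge0,\quad\sum_j\omega_j=1,\tag{2}
$$

with $J<\infty$. Summed over index sets, the invariance condition of [6, Proposition 2] reads $e^{-H}=\sum_j(e^{-H}\omega_j)\circ\Phi_h^{-j}$. Keeping one term gives

$$
\omega_j\le 1\wedge e^{H_0-H_j}.\tag{3}
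$$

We call any kernel satisfying (2) and (3) a *dynamic HMC kernel*.

**Lemma 1.** *Every dynamic HMC kernel satisfies $\mathrm Ke^{U/2}\le C_Je^{U/2}$, where $C_J=2^{d/2}(2J+1)$.*

*Proof.* By (3), $\omega_je^{U(q_j)/2}\le e^{(H_0-H_j)/2}e^{H_j/2}=e^{H_0/2}$. Sum over $j$ and integrate. ∎

### 2.2 NUTS and randomized HMC

An interval $[i:i']$ has a *U-turn* if $\langle p_i,q_{i'}-q_i\rangle<0$ or $\langle p_{i'},q_{i'}-q_i\rangle<0$. NUTS starts from $I_0=\{0\}$ and obtains $I_k$ by doubling $I_{k-1}$ to the left or right according to a fair coin. The *blocks* of $I_k$ are the intervals obtained by cutting it into consecutive pieces of size $2^l$, for $l\in[k-1]$. If $k\le K_{\rm m}$ is the first index at which a block of $I_k$ has a U-turn, the final interval is $I_f=I_{k-1}$. If there is no such index, $I_f=I_{K_{\rm m}}$.

The next index is drawn from $I_f$ by biased progressive sampling [6, Section 3.3]. An index $j$ in the half of $I_f$ not containing $0$ has probability $e^{-H_j}$ divided by the larger of the two half-sums of the weights $e^{-H_i}$. For such $j$,

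$$
\mathbb P(j\text{ is selected}\mid I_f,q_0,p_0)\ge e^{-H_j}\Big/\sum_{i\in I_f}e^{-H_i}.\tag{4}
$$

Multinomial NUTS satisfies (4) with equality, and our results cover both variants. By [6, Propositions 5 and 6], the probability of an orbit is the same from each of its points, and index selection is reversible for the weights $e^{-H_i}$. Thus $e^{-H}\omega_j=(e^{-H}\omega_{-j})\circ\Phi_h^j$. Since $\Phi_h$ preserves volume, NUTS is $\pi$-reversible.

Randomized HMC has $\omega_j=\varpi_j(1\wedge e^{H_0-H_j})$ for $j\in[J]$, where $(\varpi_j)$ is a fixed probability vector, and otherwise stays at $q_0$. It is also $\pi$-reversible. The case $J=1$ is the Metropolis-adjusted Langevin algorithm (MALA).

We call a kernel *admissible* if it is NUTS with $K_{\rm m}\ge4$, or randomized HMC with $\varpi_1\varpi_{15}>0$.

### 2.3 Ergodicity and earlier work

We call $\mathrm K$ *geometrically ergodic* if, for some $\gamma<1$ and some almost everywhere finite function $C(\cdot)$,

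$$
\|\mathrm K^k(x,\cdot)-\pi\|_{\rm TV}\le C(x)\gamma^k\qquad(x\in\mathbb R^d,\ k\ge0).\tag{5}
$$

It is *uniformly ergodic* if $C(\cdot)$ can be taken constant.

Sufficient conditions for (5) are given in [14] for MALA, in [11, 7] for HMC, and in [6, 8] for NUTS. They concern tails between exponential and Gaussian. Quantitative bounds for NUTS appear in [4, 2]. Other tails have been approached by changing the algorithm, through exact integration over position-dependent times [11] or a different kinetic energy [12].

On the negative side, Roberts and Tweedie [14] showed that MALA on a bounded density is not geometrically ergodic if $\liminf|\nabla U(q)|/|q|>4/h^2$. Livingstone, Betancourt, Byrne and Girolami [11, Theorem 2.2] ruled out (5) for HMC in two cases. In the first, $|\nabla U(q)|/|q|\to\infty$ and two further conditions hold. In the second, $\nabla U$ is bounded and $\pi$ has no exponential moment. Gruffaz, Kim, Guehtar, Duval-Decaix and Trautmann [8, Theorem 13] recently gave necessary conditions for both NUTS variants, which exclude $|q|^m$ for $m>2$ and for $m<1$.

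## 3 Geometric and uniform ergodicity

We consider two assumptions on a continuous function $U_0:\mathbb R^d\to\mathbb R$. Neither involves derivatives, and each implies that $U_0$ is a potential bounded below.

**H1.** There are $\alpha>d$, $\Lambda_0\ge1$ and $A\ge0$ such that, whenever $|y|\ge1$ and $|x|\ge\Lambda_0|y|$,

$$
U_0(x)-U_0(y)\ge\alpha\log(|x|/|y|)-A.
$$

**H2.** $U_0(q)/|q|^2\to\infty$ as $|q|\to\infty$.

All Student distributions satisfy **H1**. So does any $U_0$ with $c|q|^m\le U_0(q)\le C|q|^m$ outside a compact set, for any $m>0$.

**Theorem 1.** *Let $d\ge1$ and $\varepsilon>0$, and assume **H1** or **H2**. There is $U\in C^\infty(\mathbb R^d)$ with $\|U-U_0\|_\infty\le\varepsilon$ such that the following holds for every $h>0$ and every admissible kernel $\mathrm K$ with target $\pi\propto e^{-U}$.*

*(a) Under **H2**, $\mathrm K$ is uniformly ergodic.*

*(b) Under **H1**, $\mathrm K$ has norm less than one on the mean-zero functions of $L^2(\pi)$, and (5) holds at every $x$ with $C(x)=Ce^{U(x)/2}$.*

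The proof is postponed to Appendix B. It rests on the next result, which says that from any distant point the chain can contract by a fixed factor or jump to the centre.

**Proposition 2.** *Under the assumptions of Theorem 1, there are $U\in C^\infty(\mathbb R^d)$ with $\|U-U_0\|_\infty\le\varepsilon$, $r\ge1$ and $\Lambda\ge20$, with $\Lambda\ge4\Lambda_0$ under **H1**, such that the following holds for every $h>0$ and every admissible $\mathrm K$.*

*(a) For each compact $\mathsf C$ there are $c>0$ and a uniform distribution $\nu$ on a box such that $\mathrm K(x,\cdot)\ge c\nu$ for all $x\in\mathsf C$.*

*(b) There are $R,c>0$ such that each $x$ with $|x|\ge R$ admits a Borel set $\mathsf F_x\subset\mathrm B(0,r)\cup\mathrm B(-x/\Lambda,r)$ with*

$$
\mathrm{Leb}(\mathsf F_x)\ge c,\qquad \mathrm K(x,\cdot)\ge c\,\mathrm{Leb}(\cdot\cap\mathsf F_x).
$$

*Under **H2** one can take $\mathsf F_x\subset\mathrm B(0,r)$.*

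The proof is postponed to Appendix A. We outline it here.

A uniformly small perturbation can prescribe the gradient on a fine array of boxes. This is the elementary idea behind Alberti's Lusin-type theorem [1]. We interlace finitely many arrays, so that a trajectory meets a prescribed sequence of fifteen forces with probability bounded below. Three difficulties remain.

* *The initial force is uncontrolled.* The starting point $x$ may lie between boxes, where $\nabla U(x)$ is enormous. We send the trajectory to a distant region in which its position records $x$. A rescaled copy of the previously constructed potential, placed there, cancels the initial force.
* *The step size is unknown.* A large kick sorts trajectories in space according to $h^2$. The kicks come in pairs whose remaining errors cancel.
* *NUTS must complete the orbit.* The outward journey occupies $[0:7]$ and the return occupies $[8:15]$, so neither half has a U-turn.

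## 4 Necessary conditions

**Theorem 3.** *Let $U$ be a $C^2$ potential bounded below, let $h>0$, and let $\mathrm K$ be a dynamic HMC kernel. Then $\mathrm K$ is not geometrically ergodic in any of the following cases.*

*(a) $\int e^{-sU}=\infty$ for every $s\in(0,1)$.*

*(b) $\liminf_{|q|\to\infty}|\nabla U(q)|/|q|>4/h^2$.*

*(c) $U$ satisfies **H2**, and either $J=1$ or there is $D\ge0$ such that $\omega_0=1$ whenever $H_1\wedge H_{-1}>H_0+D$.*

The proof is postponed to Appendix C. Part (a) makes precise the observation that momentum resampling limits movement between energy levels [3]. It compares the tails of $\pi$ with moment growth, as in [9]. Parts (b) and (c) use the holding-probability criterion of [15].

Part (b) extends the MALA result of [14] to every dynamic HMC kernel, with the same constant and without the further conditions of [11]. The constant is optimal, since MALA is geometrically ergodic for the standard Gaussian when $h<2$ [14]. Part (b) also covers all convex potentials satisfying **H2**, because then $|q||\nabla U(q)|\ge U(q)-U(0)$.

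By (c), MALA fails at every step size on the potentials of Theorem 1(a). So does an implementation that abandons the orbit once the energy error exceeds a fixed threshold, as Stan does. The energy check omitted in [6] can therefore make the difference between uniform ergodicity and the failure of (5). We do not settle whether Theorem 1 holds for $K_{\rm m}\in\{2,3\}$.

**Corollary 4.** *Let $U_0(q)=\phi(|q|)$ be a potential, with $\phi\in C^1$ and $t\phi'(t)\to\beta\in[d,\infty]$ as $t\to\infty$. The following are equivalent.*

*(i) $\int|q|^ae^{-U_0(q)}\mathrm dq<\infty$ for some $a>0$.*

*(ii) For some $U\in C^2$ with $U-U_0$ bounded and some $h>0$, some dynamic HMC kernel is geometrically ergodic.*

*(iii) For each $\varepsilon>0$ there is $U\in C^\infty$ with $\|U-U_0\|_\infty\le\varepsilon$ for which all admissible kernels are geometrically ergodic at all step sizes.*

*Proof.* We have $\phi(t)/\log t\to\beta$, so (i) is equivalent to $\beta>d$. If $\beta>d$, take $\alpha\in(d,\beta)$. Then $\phi(t)-\alpha\log t$ is eventually increasing, so **H1** holds and Theorem 1 gives (iii). Clearly (iii) implies (ii). If $\beta=d$, then $\int e^{-sU_0}=\infty$ for all $s<1$, and Theorem 3(a) excludes (ii). ∎

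## A Proof of Proposition 2

Adding a constant, we assume $U_0\ge\varepsilon$, so that $U\ge0$. Fix an integer $\Lambda\ge20$, with $\Lambda\ge4\Lambda_0$ under **H1**. Put

$$
r=8\Lambda,\qquad\kappa=\frac1{4\sqrt d},\qquad\kappa_*=2^{-11}\kappa,\qquad R_0=100\Lambda^2\sqrt d.
$$

An affine map has *slope* $s$ if its differential is $s\mathrm I_d$.

### A.1 A colouring lemma

**Lemma 2.** *Let $S$ be a nonempty finite set of nonzero integers and $N\ge2$. There are $\eta\in(0,1)$ and disjoint nonempty $\mathbb Z^d$-periodic sets $\mathsf E_1,\dots,\mathsf E_N$, each a locally finite union of disjoint boxes with sides less than one, with the following property.*

*Let $\mathsf Q$ be a cube of side $\ell$ and $S'\subset S$. For $s\in S'$, let $i_s\in[N]$ and let $\varphi_s\in C^1(\mathsf Q,\mathbb R^d)$ satisfy $\|\mathrm d\varphi_s-s\mathrm I_d\|\le\eta$. Then some cube $\mathsf Q'\subset\mathsf Q$ of side $\eta\ell$ satisfies $\varphi_s(\mathsf Q')\subset\ell\mathsf E_{i_s}$ for all $s\in S'$.*

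*Proof.* Let $L$ be a large prime. Colour the elements of $\mathbb Z/L\mathbb Z$ independently and uniformly with $N$ colours. Fix residues $(k_s)_{s\in S}$ and colours $(i_s)_{s\in S}$. For each residue $t$, consider the set

$$
\{k_s+st+\iota:\ s\in S,\ \iota\in\{-1,0,1\}\}.
$$

The elements of $S$ and their nonzero differences are invertible modulo $L$. Hence this set has $3|S|$ elements for all but at most $5|S|^2$ values of $t$, and it meets the corresponding set for at most $5|S|^2$ values of $t'$. We can therefore choose at least $L/(5|S|^2)-1$ disjoint such sets of full size.

Call $t$ successful if $k_s+st+\iota$ has colour $i_s$ for all $s$ and $\iota$. The probability that some choice of $(k_s),(i_s)$ has no successful $t$ is at most

$$
(LN)^{|S|}\big(1-N^{-3|S|}\big)^{L/(5|S|^2)-1},
$$

which is less than one for large $L$. Fix a colouring for which a successful $t$ always exists.

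Let $E_i\subset\mathbb R$ be the union of the intervals $[k/L,(k+1)/L]$, $k\in\mathbb Z$, for which $k$ and $k+1$ both have colour $i$. These sets are disjoint, nonempty and 1-periodic, so their components have length less than one. Put $\mathsf E_i=E_i^d$, and choose $\eta$ with $\eta(\sqrt d+\max_{s\in S}|s|)\le1/(2L)$.

Write $\mathsf Q=u_0+\ell[0,1]^d$. In each coordinate, let $k_s$ be an integer nearest to that coordinate of $L\varphi_s(u_0)/\ell$, and divide a successful $t\in[0:L-1]$ by $L$. This gives $t^*\in[0,1]^d$ such that $\mathsf E_{i_s}$ contains the closed sup-norm ball of radius $1/(2L)$ around $\varphi_s(u_0)/\ell+st^*$. Take a subcube of $[0,1]^d$ of side $\eta$ containing $t^*$. For $t$ in it, $\varphi_s(u_0+\ell t)/\ell$ lies within sup-distance $\eta\sqrt d+\eta|s|$ of that centre. ∎

We fix $\eta$ and the sets $\mathsf E_i$ corresponding to

$$
S=[-4\Lambda:4\Lambda]\setminus\{0\},\qquad N=1+4d+7\cdot32\cdot3^6d.
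$$

### A.2 Leaving and re-entering a ball

Section A.4 constructs, by induction on $m\ge0$, radii $R_m$, force strengths $G_m$ and smooth functions $U^{(m)}$. They satisfy

$$
R_{m+1}\ge6\Lambda R_{m},\qquad G_m\ge9(m+1)R_m,\qquad G_m^2\ge8(m+1)\Big(1+\varepsilon+\sup_{\mathrm B(0,2R_m)}U_0\Big).\tag{6}
$$

The final potential agrees with $U^{(m)}$ near $\overline{\mathrm B}(0,R_m)$. The *shells* are $\mathsf A_0=\mathrm B(0,R_0)$ and $\mathsf A_m=\{R_{m-1}<|q|<R_m\}$.

In this subsection and the next, fix $n\ge2$ and suppose that these objects are known for $m\le n$. A *task of level $n$* is a triple $(x,\tau,\theta)$ with

$$
R_{n-1}\le|x|\le R_n,\qquad\tau=h^2\in[1/n,n],\qquad\theta\in\{0,1\}.
$$

The destination will be near $0$ if $\theta=1$, and near $-x/\Lambda$ if $\theta=0$.

**Initial data.** Let $g=\nabla U^{(n)}(x)$. Choose $e\in\{\pm e_1,\dots,\pm e_d\}$ with $\langle-g,e\rangle\ge|g|/\sqrt d$. We take $u=hp_0$ in $\mathrm B(e,\kappa)$ and put $v=u-\tau g/2$. Since $\langle u,-g\rangle\ge0$,

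$$
\langle u,e\rangle\ge\tfrac34,\qquad\langle v,e\rangle\ge\tfrac34,\qquad\langle u,v\rangle>0.\tag{7}
$$

**Final data.** Put $\varsigma=1$ if $\langle x,e\rangle\ge0$, and $\varsigma=-1$ otherwise. Put $\delta=\Lambda$ if $\theta=\varsigma=1$, and $\delta=-\Lambda$ otherwise. Define

$$
b=3\delta-4,\qquad\psi(x)=-\frac{\theta x}{b\delta}-2e\mathbf 1_{\delta>0},\qquad w=u+\psi(x),\qquad\bar u=u-2e\mathbf 1_{\delta>0}.
$$

The intended values of $q_{15}$ and $hp_{15}$ are

$$
x'=\frac x\delta+bw=(1-\theta)\frac x\delta+b\bar u,\qquad u'=\delta w=\delta\bar u-\frac{\theta x}b.\tag{8}
$$

We have $\delta\bar u\in\Lambda\mathrm B(-e,\kappa)$, $|b\bar u|\le5\Lambda$ and $\theta\langle x,e\rangle/b\ge0$. Using $|x|\ge R_0$, we obtain

$$
\langle u',e\rangle\le-1,\qquad\frac{|x|}{5\Lambda}\le|x'-u'|\le\frac{|x|}2,\qquad|x'|+1\le2|x'-u'|.\tag{9}
$$

**Ladders.** A *ladder* is a sequence $(y_j)_{j\ge0}$ such that, for $j\ge1$,

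$$
\Delta y_j=\begin{cases}\tau G_me&\text{if }y_j\in\mathsf A_m\text{ with }m\in\{n-1,n\},\\0&\text{otherwise.}\end{cases}
$$

Let $(y_j)$ be the ladder starting from $(x,x+v)$, and $(y'_j)$ the ladder starting from $(x',x'-u')$. Their first five points are bounded uniformly over the tasks of level $n$ and over $u$. Let $R_{n+1}\ge6\Lambda R_n$ exceed this bound by at least one.

**Lemma 3.** *For each task there is a ball $\mathsf B_*\subset\mathrm B(e,\kappa)$ of radius $\kappa_*$ such that, as $u$ ranges over $\mathsf B_*$:*

*(a) $\varsigma\langle u,x\rangle\ge\kappa|x|/2$;*

*(b) each of $y_1,\dots,y_4,y'_0,\dots,y'_3$ stays in one shell, at distance at least $\kappa_*$ from its boundary;*

*(c) $y'_1\in\mathsf A_{n-1}\cup\mathsf A_n$ and $y_4,y'_3\in\mathsf A_{n+1}$.*

*Proof.* Property (a) holds on the ball of radius $\kappa/4$ centred at $e+\frac34\varsigma\kappa x/|x|$.

Treat the eight points of (b) in order. Once the shells of its predecessors are fixed, each point is affine in $u$ with slope in $S$. Its range is then an open ball of radius at most $\Lambda$, which meets at most one of the spheres $|q|=R_m$. Moving the centre radially, we find an open sub-ball of half the radius that misses this sphere, and we restrict $u$ accordingly. After eight halvings and one further concentric halving, (b) holds.

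The first assertion of (c) follows from (6) and (9). Consider either ladder, written $(y_j)$. It starts in $\overline{\mathrm B}(0,R_n)$. Once it leaves this ball it follows a straight line and never returns. By (7) and (9), all its increments have positive $e$-component. So if $j\ge1$ and $y_j\in\mathsf A_m$ with $m\in\{n-1,n\}$, then

$$
\langle y_i,e\rangle\ge\tau G_m-R_m>R_m\qquad(i>j).
$$

Consequently, for $j\in\{1,2\}$, the bound $|y_j|>R_{n-2}$ implies $|y_i|>R_n$ for all $i\ge j+2$. This proves the claim for $y_3'$, and for $y_4$ if $|y_1|>R_{n-2}$. Otherwise $|y_2|=|2y_1-x|\ge R_{n-1}-2R_{n-2}>R_{n-2}$, and the claim follows again. ∎

By (b), on $\mathsf B_*$ we can write

$$
y_j=x+jv+\tau c_je\quad(j\in[0:5]),\qquad y'_j=x'-ju'+\tau c_{15-j}e\quad(j\in[0:4]).
$$

Here $c_0=c_1=c_{14}=c_{15}=0$ and $\Delta c_4=\Delta c_{12}=0$. The five numbers $\Delta c_1,\Delta c_2,\Delta c_3,\Delta c_{13},\Delta c_{14}$ belong to $\{0,G_{n-1},G_n\}$ and determine the other coefficients.

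### A.3 Joining the two ladders

We now join the first ladder to the time reversal of the second. The construction uses a parameter $P\ge1$ and a much larger parameter $M$, both depending only on the level. Put

$$
k=\lfloor M\tau/P\rfloor,\qquad\hat\tau=kP/M,\qquad\xi=M(\tau-\hat\tau)\in[0,P).
$$

The following table defines numbers $\lambda_j$, maps $f_j$ and points $\bar z_j$. The last column is the slope of $\bar z_j$ in $u$.

| $j$ | $\lambda_j$ | $f_j(z)$ | $\bar z_j$ | $s_j$ |
|---|---|---|---|---|
| $0,\dots,4$ | $0$ | $2z$ | $x+jv$ | $j$ |
| $5$ | $1$ | $-z$ | $x+5v+\xi e$ | $5$ |
| $6$ | $2$ | $-z$ | $-2x-9v-\xi e$ | $-9$ |
| $7$ | $3$ | $(M^{-1/2}-9/4)z$ | $x+4v$ | $4$ |
| $8$ | $3$ | see (10) | $-x/4$ | $0$ |
| $9$ | $3$ | $-(2+\delta/4)z$ | $x/\delta-4w$ | $-4$ |
| $10$ | $2$ | $-z$ | $-2x/\delta+(8+\delta)w-\xi e$ | $8+\delta$ |
| $11$ | $1$ | $-z$ | $x/\delta-(4+\delta)w+\xi e$ | $-4-\delta$ |
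| $12,\dots,16$ | $0$ | $2z$ | $x'+(j-15)u'$ | $(j-12)\delta-4$ |

The remaining map is

$$
f_8(z)=(1+1/\delta)X-4\psi(X)-2\hat\tau\nabla U^{(n)}(X),\qquad X=-4z.\tag{10}
$$

Choose $P\ge1$ to bound all the $|\bar z_j|$ with the terms $\pm\xi e$ deleted, uniformly over tasks and $u$. Then $|\bar z_j|\le2P$.

Complete the sequence $(c_j)$ by $c_6=c_7=c_8=c_{10}=c_{16}=0$ and $c_9=-\sqrt M$. Put $a_j=\lambda_jM+c_j$. For $j\in[15]$ define the force field

$$
F_j(q)=(\Delta a_j)e+\hat\tau^{-1}\{f_j(z)-2z\},\qquad z=q-\hat\tau a_je.
$$

Each $F_j$ is the gradient of a smooth function. For $j\notin[5:11]$ it is constant. Indeed $F_4=F_{12}=Me$ and $F_{15}=0$, while $F_j=(\Delta c_j)e$ is the ladder force for $j\in\{1,2,3,13,14\}$.

The *model trajectory* is defined, for $u\in\mathsf B_*$, by

$$
q_0=x,\qquad q_1=x+v,\qquad\Delta q_j=\tau F_j(q_j)\quad(j\in[15]).
$$

Its momenta are $hp_0=u$ and $hp_j=(q_{j+1}-q_{j-1})/2$. Put $z_j=q_j-\hat\tau a_je$.

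**Lemma 4.** *If $M$ is large enough, the following holds for every task of level $n$ and every $u\in\mathsf B_*$.*

*(a) We have $q_j=y_j$ for $j\le4$, $|q_j-y'_{15-j}|\le\kappa_*/2$ for $j\in[12:15]$, and $|hp_{15}-u'|\le1$. For $j\in[5:11]$,*

$$
|z_j|<3P,\qquad a_j\ge M/2,\qquad|q_j|\ge R_{n+1}+1.
$$

*(b) The differentials in $u$ satisfy $\|\mathrm dq_j-s_j\mathrm I_d\|\le\eta$ for $j\in[15]$. The map $q_8$ is affine, with slope $\sigma\in[M^{-1/2},\eta]$.*

*(c) No subinterval of $[0:7]$ or $[8:15]$ has a U-turn, whereas $[0:15]$ has one.*

*(d) For $j\in[3]$, $|q_j-x|\le3h|p_j|$. For $j\in[4:14]$,*

$$
\tfrac12|p_j|^2\ge U_0(q_{15})+\varepsilon+\tfrac12|p_{15}|^2.
$$

*Proof.* All asymptotic statements refer to $M\to\infty$ with $n$ and $P$ fixed. They are uniform over tasks and $u$.

*(a) and (b).* The definitions give the exact identity

$$
z_{j+1}+z_{j-1}=f_j(z_j)+\xi(\Delta\lambda_j)e+(\tau-\hat\tau)\big[(\Delta c_j)e+\hat\tau^{-1}\{f_j(z_j)-2z_j\}\big].\tag{11}
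$$

Here $\Delta\lambda_j$ equals $1$ for $j\in\{4,12\}$, equals $-1$ for $j\in\{7,9\}$, and vanishes otherwise.

Delete the last term of (11), delete $M^{-1/2}$ from $f_7$, and replace $\hat\tau$ by $\tau$ in $f_8$. Substitution shows that $(\bar z_j)$ solves the resulting recursion. The three central steps are

$$
\begin{aligned}
\bar z_8&=-\tfrac94(x+4v)-\xi e+(2x+9v+\xi e)=-x/4,\\
\bar z_9&=(1+1/\delta)x-4\psi(x)-2\tau g-(x+4u-2\tau g)=x/\delta-4w,\\
\bar z_{10}&=-(2+\delta/4)(x/\delta-4w)-\xi e+x/4=-2x/\delta+(8+\delta)w-\xi e.
\end{aligned}
$$

The second line is where the initial force $g$ cancels. For the later steps, note that $\bar z_{12}=x'-3u'=x/\delta-4w$.

We have $\tau-\hat\tau=O(1/M)$ and $\Delta c_j=O(\sqrt M)$. Also, $\nabla^2U^{(n)}$ is bounded on $\mathrm B(0,R_n+1)$. Induction on $j$ in (11) therefore gives $z_j-\bar z_j\to0$ in $C^1(\mathsf B_*)$. This proves (a) and the first part of (b).

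The maps $z_0,\dots,z_8$ are affine with scalar slopes. Those of $z_6$ and $z_7$ are $-9+O(1/M)$ and $4+O(1/M)$. Hence $\sigma=4M^{-1/2}+O(1/M)$, which completes (b).

*(c).* Consider the increments $q_{j+1}-q_j$ for $j\in[0:6]$ and the vectors $hp_j$ for $j\in[0:7]$. Those with $j\le3$ equal $u$ or $v+te$, with $t\ge0$ bounded. Those with $j\ge4$ equal $t(e+o(1))$, with $t\to\infty$. By (7), all these vectors have pairwise positive inner products for large $M$. Every chord is a sum of increments, so no subinterval of $[0:7]$ has a U-turn.

Consider next the increments for $j\in[8:14]$ and the vectors $hp_j$ for $j\in[8:15]$. The increments with $j\le11$ and the momenta with $j\le12$ equal $t(-e+o(1))$, with $t\to\infty$. For $j=8$ this is due to $c_9=-\sqrt M$. The others equal $u'-te+o(1)$, with $t\ge0$ bounded. By (9), the inner products are again positive.

For the whole interval, (8) gives $q_{15}-q_0=-tx+\zeta$, with $t\in[1,2]$ and $|\zeta|\le r$. If $\varsigma=1$, Lemma 3(a) yields

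$$
\langle u,q_{15}-q_0\rangle\le-\kappa|x|/2+2r<0.
$$

If $\varsigma=-1$, then $u'=-\Lambda u+\theta x/|b|$, and Lemma 3(a) gives $\langle u',x\rangle\ge\kappa|u'||x|/4$. Hence

$$
\langle u',q_{15}-q_0\rangle\le-|u'|(\kappa|x|/4-r)\le-1.
$$

Since $hp_{15}=u'+o(1)$, there is a U-turn in both cases.

*(d).* The first four increments are $v+t_je$, with $0=t_0\le t_1\le t_2\le t_3$. For $j\in[3]$ we have $hp_j=v+\frac12(t_{j-1}+t_j)e$. By (7), $|v+te|$ increases with $t\ge0$, which proves the first claim.

For $j\in[4:12]$ we have $|p_j|\to\infty$, while $q_{15}$ and $p_{15}$ stay bounded. For $j\in\{13,14\}$, let $\mathsf A_m$ be the shell of $y'_1$, so that $m\in\{n-1,n\}$. Then $hp_j=u'-te+o(1)$ with $t\ge\tau G_m/2$. By (9),

$$
\tfrac12|p_j|^2\ge\tfrac12|p_{15}|^2+\tau G_m^2/8-o(1),\qquad|q_{15}|<2R_m.
$$

As $\tau\ge1/(m+1)$, the last inequality in (6) finishes the proof. ∎

We write $M_n$ for such a value of $M$.

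**Combining the forces.** The *type* of a task consists of $e$, the pair $(\delta,\theta)$, the five ladder forces, and the residue of $k$ modulo $16$. There are at most $2d\cdot3\cdot3^5\cdot16=32\cdot3^6d$ types at each level. The type and $k$ determine all the fields $F_j$.

Fix a type and $j\in[5:11]$. By Lemma 4(a), $F_j$ is only used on the ball of radius $3P$ centred at $kP(a_j/M)e$. Only finitely many $k$ occur. They differ by multiples of $16$, so these centres are at least $8P$ apart. Using cutoffs, we obtain a single smooth function $W$ such that $-\nabla W$ agrees with the appropriate $F_j$ on each of the balls. We call these functions the *joining functions of level $n$*. There are at most $7\cdot32\cdot3^6d$ of them.

### A.4 Construction of the potential

Choose $\bar U\in C^\infty$ with $\|\bar U-U_0\|_\infty\le\varepsilon/2$, and put $U^{(-1)}=\bar U$. At stage $m\ge0$, perform the following steps in order, ignoring references to levels below $2$.

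1. If $m\ge1$, choose $R_m\ge6\Lambda R_{m-1}$. It must exceed by at least one the ladder bound of level $m-1$ and the norms of all model positions of level $m-2$.
2. Choose $G_m$ satisfying (6). Then choose $P$ and $M_{m-1}$ for level $m-1$ as in Section A.3. This uses only $R_m$ and objects from earlier stages.
3. List the following functions as $W_{m,1},\dots,W_{m,N}$, with repetitions if needed: zero, the linear functions with gradients $\pm G_me_i$ and $\pm M_{m-1}e_i$, and the joining functions of level $m-2$.
4. Choose a scale $\ell_m>0$ with

$$
\ell_0\le\frac{\kappa_*}{4\sqrt d},\qquad\ell_m\le\eta\ell_{m-1}\ \ (m\ge1),\qquad\ell_m\le\eta M_{m-2}^{-1/2}\ell_{m-1}\ \ (m\ge4).\tag{12}
$$

Take $\ell_m$ so small that each $W_{m,i}-\bar U$ also oscillates by at most $\varepsilon/2$ on subsets of $\mathsf A_m$ of diameter at most $2\sqrt d\,\ell_m$.

A *box of colour $i$* in $\mathsf A_m$ is a component of $\ell_m\mathsf E_i$ contained in $\mathsf A_m$. These boxes $\mathsf Q$ are disjoint and finite in number. Choose smooth cutoffs $\chi_{\mathsf Q}$ with values in $[0,1]$, equal to one near $\mathsf Q$, and with disjoint compact supports in $\mathsf A_m$ of diameter at most $2\sqrt d\,\ell_m$. Put

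$$
U^{(m)}=U^{(m-1)}+\sum_{\mathsf Q}\chi_{\mathsf Q}\,\big(W_{m,i(\mathsf Q)}-\bar U-c_{\mathsf Q}\big),
$$

where $i(\mathsf Q)$ is the colour of $\mathsf Q$, and $c_{\mathsf Q}$ is the value of $W_{m,i(\mathsf Q)}-\bar U$ at a point of $\mathsf Q$.

The modifications are locally finite and have disjoint supports. Thus $U=\lim_mU^{(m)}$ is smooth, satisfies $\|U-U_0\|_\infty\le\varepsilon$, and equals $U^{(n)}$ near $\overline{\mathrm B}(0,R_n)$. On each box of colour $i$ in $\mathsf A_m$ we have $\nabla U=\nabla W_{m,i}$.

**Lemma 5.** *For every task of every level there is a compact $\Gamma\subset\mathsf B_*$ with $\mathrm{Leb}(\Gamma)\ge\ell_0^d(\eta/2)^{15d}$ such that, for $u\in\Gamma$, the leapfrog iterates of $U$ from $(x,u/h)$ equal the model iterates $(q_j,p_j)$ for $j\in[0:15]$.*

*Proof.* Let $n$ be the level. By Lemmas 3 and 4, each $q_j$, $j\in[15]$, stays in one shell $\mathsf A_{m(j)}$, at distance at least $\kappa_*/2$ from its boundary. We have $m(j)=n+2$ for $j\in[5:11]$. Otherwise $m(j)\le n+1$, with equality for $j\in\{4,12\}$. By step 3, there is a colour $i(j)$ with $-\nabla W_{m(j),i(j)}(q_j)=F_j(q_j)$ on $\mathsf B_*$.

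It suffices to ensure that

$$
q_j(u)\in\ell_{m(j)}\mathsf E_{i(j)}\qquad(j\in[15]).\tag{13}
$$

Indeed, the component containing $q_j$ has diameter at most $\kappa_*/4$, so it is a box in $\mathsf A_{m(j)}$. Since also $\nabla U(x)=g$, the model trajectory then satisfies (1).

Assign the scale $\ell_{m(j)}$ to condition $j\ne8$. Rewrite condition $8$ as $q_8/\sigma\in(\ell_{n+2}/\sigma)\mathsf E_{i(8)}$, which has slope $1$ and scale $\ell_{n+2}/\sigma$. By Lemma 4(b) and (12), this scale lies strictly between $\ell_{n+2}$ and $\ell_{n+1}$. Moreover, the ratio of any smaller scale to a larger one is at most $\eta$.

Conditions sharing a scale have distinct nominal slopes $s_j\in S$. This is because $|\delta|\ge20$, so neither of the following lists has a repetition:

$$
(1,\,2,\,3,\,4,\,-4,\,\delta-4,\,2\delta-4,\,3\delta-4),\qquad(5,\,-9,\,4,\,-4,\,8+\delta,\,-4-\delta).
$$

Start with a cube of side $\ell_0$ in $\mathsf B_*$, and treat the scales in decreasing order. At scale $\ell$, each surviving cube has side at least $\ell$. A proportion at least $2^{-d}$ of it can be tiled by cubes of side $\ell$. In each tile, Lemma 2 gives a cube of side $\eta\ell$ on which all conditions of this scale hold, and we keep these cubes. Each scale retains a proportion at least $(\eta/2)^d$ of the volume, and there are at most fifteen scales. ∎

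### A.5 The minorizations

Fix $h>0$ and an admissible kernel. Constants may now depend on both.

*Proof of Proposition 2(b).* If $|x|$ is large, then $R_{n-1}\le|x|\le R_n$ for some $n\ge2$ with $\tau\in[1/n,n]$. Put

$$
\Xi_0=\inf_{|y|\ge|x|/2}U(y),\qquad\Xi_1=\frac{|x|^2}{72\tau},
$$

and choose $\theta\in\{0,1\}$ minimizing $\Xi_\theta$. Under **H2**, $\theta=1$ for all large $|x|$, so the case $\theta=0$ only needs treatment under **H1**. Take $u$ in the set $\Gamma$ of the task $(x,\tau,\theta)$.

We claim that $H_{15}\le\Xi_\theta+C$. If $\theta=1$, then (8) gives $q_{15}\in\mathrm B(0,r)$ and $h|p_{15}|\le|x|/|b|+2\Lambda$. Hence $H_{15}\le C+|x|^2/(b^2\tau)\le C+\Xi_1$. If $\theta=0$, then $q_{15}\in\mathrm B(-x/\Lambda,r)$ and $h|p_{15}|\le2\Lambda$. In that case $1\le|q_{15}|\le|x|/(2\Lambda_0)$, and **H1** gives $U(q_{15})\le\Xi_0+A+2\varepsilon$. This proves the claim.

For $j\in[0:3]$, either $|q_j|\ge|x|/2$ and $H_j\ge\Xi_0$, or $|q_j-x|\ge|x|/2$ and $H_j\ge\Xi_1$ by Lemma 4(d). For $j\in[4:14]$, Lemma 4(d) and $U\ge0$ give $H_j\ge H_{15}$. Altogether,

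$$
H_{15}\le H_j+C\qquad(j\in[0:15]),\tag{14}
$$

with $C$ independent of $x$ and $u$.

With probability $1/16$, the first four doublings of NUTS go to the right. By Lemma 4(c), no U-turn is detected up to $I_4=[0:15]$. If $K_{\rm m}>4$, the U-turn of the block $[0:15]$ is detected in $I_5$. In either case $I_f=[0:15]$. By (4) and (14), index $15$ is then selected with probability at least $e^{-C}/16$. Randomized HMC selects it with probability at least $\varpi_{15}e^{-C}$.

The density of $u=hp_0$ is bounded below on $\mathrm B(0,2)$. Since $\|\mathrm dq_{15}-b\mathrm I_d\|\le1$ on the convex set $\mathsf B_*$, the map $q_{15}$ is injective, with absolute Jacobian in $[1,(4\Lambda+1)^d]$. A change of variables proves (b) with $\mathsf F_x=q_{15}(\Gamma)$. ∎

*Proof of Proposition 2(a).* Choose $m\ge1$ with $\mathsf C\subset\mathrm B(0,R_m/8)$ and $\tau\ge1/(m+1)$. The ball $\mathrm B(R_me_1/2,1)$ contains a box $\mathsf Q$ on which $\nabla U=G_me_1$. For $q_0\in\mathsf C$ and $q_1\in\mathsf Q$,

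$$
\langle hp_1,q_1-q_0\rangle=|q_1-q_0|^2-\tfrac\tau2G_m\langle e_1,q_1-q_0\rangle\le R_m^2-\tau G_mR_m/8<0.
$$

So $I_f=\{0,1\}$ whenever the first doubling goes to the right. On the compact set $\mathsf C\times\mathsf Q$, the Gaussian density of $q_1$ is bounded below and $H_1-H_0$ is bounded. The claim follows from (4) for NUTS, and from $\varpi_1>0$ for randomized HMC. ∎

## B Proof of Theorem 1

Take $U\ge0$ from Proposition 2, and fix $h$ and an admissible $\mathrm K$. Enlarge $R$ so that $R\ge10\Lambda r$ and $\mathsf C=\overline{\mathrm B}(0,R)$ has $\pi(\mathsf C)\ge3/4$. Let $\nu$ be the measure given by Proposition 2(a) for $\mathsf C$.

### B.1 Uniform ergodicity

Assume **H2**, and put $\mathsf C'=\overline{\mathrm B}(0,r)\cup\operatorname{supp}\nu$. Proposition 2 gives $\mathrm K(x,\mathsf C')\ge c$ for every $x\in\mathbb R^d$. Applying part (a) to $\mathsf C'$, we obtain a probability measure $\nu'$ with $\mathrm K^2(x,\cdot)\ge c\nu'$ for every $x$. This is Doeblin's condition, which implies uniform ergodicity [13, Theorem 16.0.2]. ∎

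### B.2 The spectral gap

Assume **H1**. Then $U$ also satisfies it, with $A+2\varepsilon$ in place of $A$.

Let $\mathsf k(x,y)$ be a jointly measurable density of the absolutely continuous part of $\mathrm K(x,\cdot)$. For $x\notin\mathsf C$, let $\mu(x,\cdot)$ be the probability measure on $\mathrm B(0,r)\cup\mathrm B(-x/\Lambda,r)$ with density proportional to $\mathsf k(x,\cdot)\wedge1$. For $x\in\mathsf C$, let $\mu(x,\cdot)=\nu$. By Proposition 2, $\mathrm K\ge c\mu$, and the densities of the $\mu(x,\cdot)$ are uniformly bounded. Put $T(x,\cdot)=\mathbf 1_{x\notin\mathsf C}\,\mu(x,\cdot)$.

**Lemma 6.** *For $k\ge1$, $\pi T^k\le C\Lambda^{-k(\alpha-d)}\pi$. Consequently $\mathrm I\pm T$ have bounded inverses on $L^2(\pi)$.*

*Proof.* Conditioning on the last step shows that the density of $T^k(x,\cdot)$ is bounded uniformly in $k$ and $x$. A path $x=x_0,\dots,x_k=y$ contributing to $T^k$ has $|x_i|>R$ for $i<k$. Hence $|x_i-(-\Lambda)^{-i}x|\le2r$ for $i<k$, and $|x|\ge8r\Lambda^k$. The endpoint satisfies either $|y|\le r$ or $|y-(-\Lambda)^{-k}x|\le2r$.

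In the first case, $\pi(y)\ge c$. By **H1**, the possible starting points have $\pi$-measure at most $C\Lambda^{-k(\alpha-d)}$.

In the second case, $|y|\ge1$ and $|x|\ge\frac45\Lambda^k|y|\ge\Lambda_0|y|$. Thus $\pi(x)\le C\Lambda^{-k\alpha}\pi(y)$. For given $y$, the possible starting points lie in a ball of volume $C\Lambda^{kd}$.

This proves the first claim. By Jensen's inequality, $\|T^kf\|_2^2\le C\Lambda^{-k(\alpha-d)}\|f\|_2^2$, so the Neumann series for $(\mathrm I\pm T)^{-1}$ converge. ∎

For real $f\in L^2(\pi)$, define

$$
\mathcal E_\pm(f)=\iint\{f(x)\pm f(y)\}^2\,\pi(\mathrm dx)\mathrm K(x,\mathrm dy)=2\int f\,(\mathrm I\pm\mathrm K)f\,\mathrm d\pi.
$$

Jensen's inequality and $\mathrm K\ge c\mu$ give $\|f\pm\mu f\|_2^2\le C\mathcal E_\pm(f)$. Restricting this to $\mathsf C$ gives the first inequality below. Restricting it to the complement and using Lemma 6 gives the second:

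$$
\int_{\mathsf C}\{f\pm\nu(f)\}^2\mathrm d\pi\le C\mathcal E_\pm(f),\qquad\|f\|_2^2\le C\int_{\mathsf C}f^2\mathrm d\pi+C\mathcal E_\pm(f).\tag{15}
$$

Applying (15) with the minus sign to $f-\nu(f)$ yields $\operatorname{Var}_\pi(f)\le C\mathcal E_-(f)$.

For the plus sign, write

$$
2\nu(f)=\{f(x)+\nu(f)\}+\{f(y)+\nu(f)\}-\{f(x)+f(y)\}.
$$

Square and integrate over $\mathsf C\times\mathsf C$ against $\pi(\mathrm dx)\mathrm K(x,\mathrm dy)$. Both marginals are $\pi$, so this set has mass at least $1/2$. We get $\nu(f)^2\le C\mathcal E_+(f)$, and then $\|f\|_2^2\le C\mathcal E_+(f)$ by (15).

Since $\mathrm K$ is self-adjoint, the two bounds show that its norm on mean-zero functions is at most some $\lambda\in(0,1)$.

### B.3 Convergence from every point

Let $V=e^{U/2}\ge1$. By **H1**, $U\le U(y)+C$ on the support of $\mu(y,\cdot)$. Hence $\|\mathrm d\mu(y,\cdot)/\mathrm d\pi\|_2\le CV(y)$, and

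$$
\|(\mu\mathrm K^i)(y,\cdot)-\pi\|_{\rm TV}\le C\lambda^iV(y).
$$

Fix $c\in(0,1)$ with $\mathrm K'=\mathrm K-c\mu\ge0$. For $l\le k$,

$$
\mathrm K^k=c\sum_{i<l}(\mathrm K')^i\mu\,\mathrm K^{k-i-1}+(\mathrm K')^l\mathrm K^{k-l}.
$$

The kernel $\mathrm K'$ has mass $1-c$ and is dominated by $\mathrm K$. Lemma 1 therefore gives

$$
\|\mathrm K^k(x,\cdot)-\pi\|_{\rm TV}\le C\,l\,C_J^{\,l}\lambda^{k-l}V(x)+2(1-c)^l.
$$

Take $l=\lfloor ak\rfloor$, with $a>0$ so small that $C_J^a\lambda^{1-a}<1$. This proves Theorem 1(b). ∎

## C Proof of Theorem 3

Suppose that (5) holds.

*(a).* Fix $x$ with $C(x)<\infty$. Lemma 1 and Markov's inequality give

$$
\pi(U>t)\le C_J^{\,k}e^{(U(x)-t)/2}+C(x)\gamma^k.
$$

With $k=\lfloor t/(4\log C_J)\rfloor$, the right side decays exponentially in $t$. So $\pi(e^{aU})<\infty$ for some $a\in(0,1)$, which contradicts the assumption with $s=1-a$.

For the other two parts, note that $\pi$ has no atoms, so $\mathrm K(x,\{x\})^k\le C(x)\gamma^k$. Thus $\mathrm K(x,\{x\})\le\gamma$ almost everywhere. Define the continuous functions

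$$
\Theta_l(q_0)=\sum_{0<|j|\le l}\int\rho_0(p_0)\,(1\wedge e^{H_0-H_j})\,\mathrm dp_0.
$$

By (3), $1-\mathrm K(x,\{x\})\le\Theta_J(x)$. Under the second alternative in (c), we also have $1-\mathrm K(x,\{x\})\le e^D\Theta_1(x)$. By continuity, it suffices to prove $\inf\Theta_J=0$ in case (b) and $\inf\Theta_1=0$ in case (c).

*(b).* There are $a,R>0$ with $\tau|\nabla U(q)|\ge(4+4a)|q|$ for $|q|\ge R$. In that region, $|2q-\tau\nabla U(q)|\ge(2+4a)|q|$.

For $t\ge R$, let $x_t$ minimize $U$ on the sphere $|q|=t$. Start the orbit at $x_t$, with $h|p_0|\le at$. By (1), $|q_{\pm1}|\ge(1+a)t$. Induction gives $|q_{j+1}|\ge2|q_j|-|q_{j-1}|\ge|q_j|$ for $j\ge1$, and likewise backwards. So $|q_j|\ge(1+a)t$ for all $j\ne0$.

From such a point $q_j$, follow the unit-speed flow of $-\nabla U/|\nabla U|$. Outside the sphere, $U$ decreases at rate at least $4t/\tau$. As $U$ is bounded below, the flow reaches the sphere, and this takes time at least $at$. Hence

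$$
H_j-H_0\ge4at^2/\tau-|p_0|^2/2\qquad(j\ne0).
$$

Dominated convergence gives $\Theta_J(x_t)\to0$ as $t\to\infty$.

*(c).* By **H2**, for each $t>0$ the function $U(q)-t|q|^2$ has a global minimizer $x_t$. Comparison with any fixed point shows that $|x_t|\to\infty$ as $t\to\infty$. Since $\nabla U(x_t)=2tx_t$, the orbit from $x_t$ has $q_{\pm1}=(1-\tau t)x_t\pm hp_0$. By minimality, for each fixed $p_0$,

$$
H_{\pm1}-H_0\ge t\big(|q_{\pm1}|^2-|x_t|^2\big)-|p_0|^2/2\longrightarrow\infty.
$$

Thus $\Theta_1(x_t)\to0$, which completes the proof. ∎
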